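\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\BER}{\mathrm{BER}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}

\title{An elementary proof of a BER bound for the MAP decoder\\
in Gaussian massive MIMO systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider BPSK transmission over a real iid Gaussian MIMO channel with Gaussian
noise, at any fixed SNR and any fixed ratio of receive to transmit antennas.
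Thrampoulidis, Zadik and Polyanskiy used Gordon's comparison inequality to bound
the large-system bit-error rate (BER) of the MAP detector in this model. We give
a short, self-contained proof of the same bound under the same assumptions. We
differentiate the smallest residual on a Hamming sphere with respect to the
signal amplitude, and control the derivative by an exact leave-one-out argument.
The key fact is that uncorrelated, jointly Gaussian vectors are independent. No
comparison inequality, concentration-of-measure theorem or limit theorem for
order statistics is used.
\end{abstract}

\noindent\textbf{Index Terms---} massive MIMO, MAP detector, bit-error rate,
large-system analysis, leave-one-out method.

\section{Introduction}

The maximum a posteriori (MAP) detector is a standard benchmark for receivers in
multiple-input multiple-output (MIMO) systems. It solves a least-squares problem
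over a discrete set, which makes its error rate hard to analyze when there are
many antennas. Tse and Verd\'u \cite{TV} studied its behavior at high SNR, and
Tanaka \cite{Tanaka} predicted its bit-error rate (BER) by the non-rigorous
replica method. For its convex box relaxation, precise and rigorous results are
available \cite{TXH,HL}.

Thrampoulidis, Zadik and Polyanskiy \cite{TZP} proved an explicit upper bound on
the large-system BER of the MAP detector, for binary signals and a real iid
Gaussian channel. Their proof, the only earlier one we know of, rests on Gordon's
min-max comparison inequality \cite{Gordon}. That inequality replaces the
detection problem by an auxiliary Gaussian optimization, whose limit is then
found from the asymptotics of order statistics.

In this paper, we prove their theorem in full, directly from the model. Suppose
that the detector is forced to get bit $i$ wrong. It then sees the noise and the
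$i$th column of the channel only through one linear combination, so the
orthogonal combination is independent of its output. These orthogonal
combinations are exactly what appears when the suitably normalized optimal cost
is differentiated in the signal amplitude. The bound follows from the sign of
one expected derivative.

\section{Setting}

We use the model and notation of \cite{TZP}. A vector $\x_0\in\{\pm1\}^n$ of
binary phase-shift keying (BPSK) symbols is sent, and the receiver observes $\A$
and
\[
\y=\A\x_0+\sigma\z\in\R^m .
\]
Here $\A=[\ab_1,\dots,\ab_n]$ has iid $\Nn(0,1/n)$ entries,
$\z\sim\Nn(0,\mathbf{I}_m)$ is independent of $\A$, and the SNR is $1/\sigma^2$.
With $\|\cdot\|$ the Euclidean norm, the MAP detector and its BER are
\begin{equation}\label{eq:MAP}
\hat\x\in\arg\min_{\x\in\{\pm1\}^n}\|\y-\A\x\|,
\qquad
\BER=\frac1n\,\big|\{i:\hat x_i\neq x_{0,i}\}\big| .
\end{equation}
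The large-system limit is $m,n\to\infty$ with $m/n=\delta$ fixed.

\section{Results}

\subsection{Upper bound}

Write $\phi$ for the standard normal density, $Q$ for its upper tail function,
and $x_+=\max(x,0)$. Set $I(\theta)=\phi(Q^{-1}(\theta))$ for $0<\theta<1$, and
$I(0)=I(1)=0$. The following is \cite[Thm.~3.1]{TZP}, where the term
$2I(\theta)$ is written as $\sqrt{2/\pi}\,e^{-(Q^{-1}(\theta))^2/2}$.

\begin{thm}\label{thm:main}
Fix $\sigma>0$ and $\delta>0$, and let $\x_0\in\{\pm1\}^n$ be arbitrary and
deterministic. Put
\begin{equation}\label{eq:ell}
\ell(\theta)=\sqrt{\delta}\,\sqrt{4\theta+\sigma^2}-2I(\theta),
\end{equation}
and denote by $\theta_0$ the largest root of $\ell(\theta)=\sigma\sqrt\delta$ in
$(0,1)$. For every $\epsilon>0$, the detector \eqref{eq:MAP} satisfies
\[
\Pr(\BER\le\theta_0+\epsilon)\to1
\qquad\text{as } m,n\to\infty,\quad m/n=\delta .
\]
\end{thm}

Appendix~\ref{app:ell} checks that $\theta_0$ exists and that
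$\ell>\sigma\sqrt\delta$ on $(\theta_0,1]$.

\begin{remark}[A finite-size bound]\label{rem:finite}
For $\theta\in\{0,\frac1n,\dots,1\}$, let $c_\star(\theta)$ be the minimum of
$\|\y-\A\x\|/\sqrt n$ over the $\x\in\{\pm1\}^n$ at Hamming distance $\theta n$
from $\x_0$. We will prove the following, for all $m,n\ge1$ and $s>0$, with
$\delta=m/n$. With probability at least $1-4(n+1)e^{-s}$,
\begin{equation}\label{eq:finite}
c_\star(\theta)\ \ge\ \ell(\theta)-s\sqrt{\frac{4+\sigma^2}{n}}-\frac{2}{\sigma^2n}
\qquad\text{for all }\theta\in\{0,\tfrac1n,\dots,1\}.
\end{equation}
The authors of \cite{TZP} note that their method can also be made
non-asymptotic.
\end{remark}

\begin{remark}[The union bound]
Summing pairwise error probabilities does not prove the theorem. Take
$\delta=\sigma^2=4$. For $\theta\ge1/2$ we have
$\ell(\theta)\ge2\sqrt6-\sqrt{2/\pi}>4=\sigma\sqrt\delta$, so $\theta_0<1/2$.
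However, a given $\x$ at distance $n/2$ beats $\x_0$ with probability
$\E\,Q\big(\|\A(\x-\x_0)\|/(2\sigma)\big)\ge Q(\sqrt{n/2})=e^{-n/4-o(n)}$, by
convexity of $v\mapsto Q(\sqrt v)$. For even $n$ there are $2^{n-o(n)}$ such
vectors, and the sum grows exponentially.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Put $\g_i=\sqrt n\,x_{0,i}\,\ab_i$, so that $\z,\g_1,\dots,\g_n$ are iid
$\Nn(0,\mathbf{I}_m)$. For $S\subseteq\{1,\dots,n\}$ let
\[
\rb_S(t)=\z+t\sum_{i\in S}\g_i,
\qquad\text{and set}\quad \tau=\frac{2}{\sigma\sqrt n}.
\]
If $\x$ differs from $\x_0$ exactly on $S$, then
$\y-\A\x=\sigma\,\rb_S(\tau)$. Fix $k\in\{0,\dots,n\}$ and define, for
$0\le t\le\tau$,
\begin{equation}\label{eq:X}
M(t)=\min_{|S|=k}\|\rb_S(t)\|,
\qquad
W=n\sqrt{1+\tau^2}\;I(k/n),
\qquad
X(t)=\frac{M(t)+tW}{\sqrt{1+kt^2}} .
\end{equation}
For a single set $S$ of size $k$, the ratio $\|\rb_S(t)\|/\sqrt{1+kt^2}$ has the
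law of $\|\z\|$. The next lemma says that adding $tW$ makes up for minimizing
over $S$.

\begin{lem}\label{lem:key}
$\E\,e^{-X(\tau)}\le\E\,e^{-\|\z\|}$.
\end{lem}

\begin{proof}
If $k\in\{0,n\}$, there is only one set $S$ and $W=0$, so equality holds. Let
$0<k<n$. Since $X(0)=\|\z\|$, it suffices to show that $\E\,e^{-X(t)}$ is
non-increasing. Fix $t\in(0,\tau)$.

\smallskip
\emph{First, we differentiate.} Almost surely the numbers $\|\rb_S(t)\|^2$ are
positive and distinct, because they and their differences are nonzero
polynomials in the Gaussian entries. The minimizer $\hat S$ in \eqref{eq:X} is
then unique, and constant near $t$. With $\ub=\rb_{\hat S}(t)/M(t)$, we have
$M'=\sum_{i\in\hat S}\ub^T\g_i$ and $M=\ub^T\z+tM'$. Therefore
\begin{equation}\label{eq:deriv}
(1+kt^2)^{3/2}X'
=(1+kt^2)(M'+W)-kt\,(M+tW)
=W-\sum_{i\in\hat S}\ub^T(t\z-\g_i).
\end{equation}

\emph{Second, we force an error at bit $i$.} Let $M_i$ and $\ub_i$ be the length
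and the unit direction of the shortest $\rb_S(t)$ with $|S|=k$ and $i\in S$.
Define $X_i$ as in \eqref{eq:X}, with $M_i$ in place of $M(t)$. Then
\begin{equation}\label{eq:forced}
X_i\ge X\ \text{ for every } i,
\qquad
(X_i,\ub_i)=(X,\ub)\ \text{ for } i\in\hat S .
\end{equation}
The pair $(X_i,\ub_i)$ is a function of $\z+t\g_i$ and $(\g_j)_{j\ne i}$. The
vector $t\z-\g_i\sim\Nn(0,(1+t^2)\mathbf{I}_m)$ is jointly Gaussian with these
vectors and uncorrelated with them, so it is independent of them. Hence
\[
h_i=\frac{\ub_i^T(t\z-\g_i)}{\sqrt{1+t^2}}
\quad\text{is standard normal and independent of } X_i .
\]
Let $\lambda=Q^{-1}(k/n)$, so that
$\E(h_i-\lambda)_+=\phi(\lambda)-\lambda Q(\lambda)=I(k/n)-\lambda k/n$.
By \eqref{eq:forced} and independence,
\[
\E\Big[e^{-X}\sum_{i\in\hat S}(h_i-\lambda)\Big]
\le\sum_{i=1}^n\E\big[e^{-X_i}(h_i-\lambda)_+\big]
\le\big(nI(k/n)-\lambda k\big)\,\E\,e^{-X}.
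\]
As $|\hat S|=k$, the terms in $\lambda$ cancel. Multiplying by
$\sqrt{1+t^2}\le\sqrt{1+\tau^2}$ gives
\begin{equation}\label{eq:loo}
\E\Big[e^{-X}\sum_{i\in\hat S}\ub^T(t\z-\g_i)\Big]\le W\,\E\,e^{-X}.
\end{equation}

By \eqref{eq:deriv} and \eqref{eq:loo}, $\E[e^{-X}X']\ge0$. On $[0,\tau]$ the
function $X$ is nonnegative and Lipschitz, with Lipschitz constant at most a
deterministic multiple of the integrable variable $1+\|\z\|+\sum_i\|\g_i\|$. By
dominated convergence, $\E\,e^{-X(t)}$ is thus continuous on $[0,\tau]$ and has
derivative $-\E[e^{-X}X']\le0$ at every $t\in(0,\tau)$.
\end{proof}

Next, we deduce \eqref{eq:finite}. When $\|\z\|\le\sqrt m$, we have
$\sqrt m-\|\z\|\le(m-\|\z\|^2)/\sqrt m$. The chi-square moment generating
function and the inequality $\log(1+v)\ge v-v^2/2$ for $v\ge0$ then give
\[
\E\,e^{\sqrt m-\|\z\|}\le1+e^{\sqrt m}\big(1+2/\sqrt m\big)^{-m/2}\le1+e<4 .
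\]
By Lemma~\ref{lem:key} and Markov's inequality, $X(\tau)\ge\sqrt m-s$ except
with probability at most $4e^{-s}$. With $\theta=k/n$ we have
$c_\star(\theta)=\sigma M(\tau)/\sqrt n$, so this event reads
\[
c_\star(\theta)\ge\Big(\sqrt\delta-\frac{s}{\sqrt n}\Big)\sqrt{4\theta+\sigma^2}
-2\sqrt{1+\tau^2}\;I(\theta).
\]
Since $\sqrt{1+\tau^2}\le1+2/(\sigma^2n)$ and $2I(\theta)\le1$, a union bound
over the $n+1$ values of $k$ proves \eqref{eq:finite}.

Finally, take $s=2\log n$. The optimality of $\hat\x$ gives
$c_\star(\BER)\le c_\star(0)=\sigma\|\z\|/\sqrt n$, and the right side tends to
$\sigma\sqrt\delta$ in probability by the law of large numbers. Together with
\eqref{eq:finite}, this shows that for every $\eta>0$,
\[
\Pr\big(\ell(\BER)<\sigma\sqrt\delta+\eta\big)\to1 .
\]
We may assume $\theta_0+\epsilon<1$. Choose $\eta$ to be the minimum of the
continuous, positive function $\ell-\sigma\sqrt\delta$ on
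$[\theta_0+\epsilon,1]$. The event above then implies
$\BER<\theta_0+\epsilon$, which proves the theorem. \qed

\subsection{Leave-one-out versus Gordon}

The theorem and the outer strategy are due to \cite{TZP}: one bounds
$c_\star(\theta)$ from below by $\ell(\theta)$ and compares with the cost of
$\x_0$. The difficulty lies in the lower bound, which \cite{TZP} obtains in three
stages. Gordon's inequality, in the form used in \cite{TXH}, passes to an
auxiliary process. A law of large numbers for the sum of the top $\theta n$
Gaussian order statistics evaluates that process at each $\theta$. This limit
must then be made uniform in $\theta$.

Here Lemma~\ref{lem:key} and Markov's inequality do the work of all three
stages. The function $I$ comes from the single integral $\E(h_i-\lambda)_+$, and
uniformity is automatic because the estimate holds at finite $n$. Nor does the
lemma repeat a proof of Gordon's inequality in a special case. It has no second
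process, no smoothing of the minimum and no Gaussian integration by parts.
Instead it uses the binary alphabet: all candidates that err at bit $i$ contain
the same vector $\z+t\g_i$.

The individual devices have precedents. Freezing one coordinate is the cavity, or
leave-one-out, method \cite{Talagrand}. Its closest use known to us is by Hu and
Lu \cite{HL} for the convex box relaxation. They too relate the effect of one
column to a derivative of the optimal cost in the noise level. Their finer
results require showing that a leave-one-out surrogate is close to the true
solution, and they identify the limiting cost by the convex Gaussian min-max
theorem. Our one-sided bound needs only the exact relations \eqref{eq:forced}.
Proving an inequality from the sign of a derivative along a path is familiar
from Gaussian interpolation \cite{Kahane,Guerra}. The independence of $\z+t\g_i$
and $t\z-\g_i$ is the rotation fact behind the Maurey--Pisier argument
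\cite{Pisier}.

\section{Conclusion}

For BPSK signals over a real iid Gaussian channel, the BER bound of \cite{TZP}
follows, for all $\delta>0$ and $\sigma>0$, from one derivative and one
independence relation. The argument also gives the explicit finite-size estimate
\eqref{eq:finite}. It leaves the value $\theta_0$ unchanged, and it does not
settle how close $\ell$ is to the true cost $c_\star$.

\appendix
\section{Properties of $\ell(\theta)$}\label{app:ell}

The function $\ell$ is continuous on $[0,1]$, and
$\ell(1)=\sqrt{\delta(4+\sigma^2)}>\sigma\sqrt\delta=\ell(0)$. Since
$I'=Q^{-1}$, we have
\[
\ell'(\theta)=\frac{2\sqrt\delta}{\sqrt{4\theta+\sigma^2}}-2Q^{-1}(\theta)
\to-\infty\qquad\text{as }\theta\downarrow0 .
\]
So the compact set $\{\theta\in[0,1]:\ell(\theta)\le\sigma\sqrt\delta\}$
contains positive numbers but not $1$. Its maximum lies in $(0,1)$. The function
$\ell$ exceeds $\sigma\sqrt\delta$ to the right of this maximum and, by
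continuity, equals $\sigma\sqrt\delta$ at it. The maximum is therefore
$\theta_0$.

\end{document}
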